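# Optimal Tracking in High-Dimensional Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—On-line separation algorithms are run with a constant learning rate so that they can follow a mixture that changes in time. This paper determines how well such a mixture can be followed by any algorithm. A non-Gaussian source is mixed with Gaussian signals in $n$ sensors, its direction drifts as a stationary Gaussian process of arbitrary spectral density, and $\alpha n$ examples arrive per unit time. For large $n$, the best squared cosine $q$ that can be sustained on-line solves $D(q)=\max_p\{D(p)-R(p)/\alpha\}$. Here $D$ is the negentropy of the extracted signal, and $R$ is an explicit functional of the drift spectrum. The maximizing $p$ is the accuracy of the best batch estimator. The formula gives a sharp limit on the speed of drift that can be followed.

After an initial calibration, both accuracies are approached by a sliding-window algorithm with $O(n)$ operations per example. This holds for every source of finite variance and finite entropy, including those for which finding a fixed direction is believed to be computationally hard. For Markov drift, natural gradient learning is within a factor of four of the optimal sampling rate. Its efficiency under slow drift tends to one when the Fisher information is finite, and to $27/32$ for a uniform source or a noiseless perceptron.

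**Index Terms**—Approximate message passing, blind source separation, natural gradient, nonlinear filtering, on-line learning, tracking.

## I. INTRODUCTION

Blind source separation recovers independent signals from linear mixtures whose coefficients are not given. Its standard on-line method is natural, or relative, gradient learning [1], [10]. For a mixture that does not change, Amari [2] proved that this method, with a standardized estimating function and learning rate $1/t$, is asymptotically as accurate as batch estimation. He added two remarks. The equivalence depends on a finite Fisher information, the efficiency being one half for the noiseless perceptron (see [23], [26]). Also, the learning rate should stay positive when the environment changes.

The second remark is the main practical reason for learning on-line, and it leaves open what on-line learning should then be compared with. How fast may a mixture move before it cannot be separated at all? What is the smallest possible error below that speed, and can it be reached at a reasonable cost?

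The earlier answers are partial. In a fixed dimension, tracking has been analyzed in the limit of slow drift [8], and learning theory gives the tolerable drift up to constant factors [6]. In high dimensions, Biehl and Schwarze [9], Kinouchi and Caticha [18], and Vicente et al. [27] calculated and optimized tracking errors for rules that keep only a weight vector. The exact Bayes error is known for a fixed direction in generalized linear models [4], and mini-batch inference of a fixed parameter is analyzed in [21]. In these static problems, the Bayes error is often beyond all known efficient algorithms. For a non-Gaussian direction, statistical query bounds indicate that the required number of examples is a power of $n$ that increases with the number of Gaussian moments of the source [12].

We give the exact high-dimensional tracking error among all algorithms, both on-line and batch, and show that it is attained at the same order of arithmetic cost as a gradient rule. Once tracking has begun, there is no gap between what is statistically possible and what is computationally feasible. To our knowledge, neither statement was previously known. Labels are allowed, so drifting perceptrons and generalized linear models are covered as well.

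Several ideas are borrowed. The algorithm is a form of generalized approximate message passing [7], [25]. That message passing along a seeded chain can reach the Bayes error is the threshold saturation of spatially coupled codes and measurement designs [13], [19], [20], [24], where windowed decoding is also used [16]. In that work the coupling is engineered, whereas here the drift supplies it. Deriving a converse by integrating the error of an algorithm follows [3] and [22]. The link between on-line error and information rate is an analog of Duncan's theorem [14]. The new step is a variational construction of a finite window that sustains its own estimates and has the optimal accuracy at its leading edge.

## II. THE TRACKING PROBLEM AND MAIN RESULTS

Let $\vartheta(t)$ be a centered stationary Gaussian process with covariance
$$k(t)=\frac1{2\pi}\int e^{i\nu t}S(\nu)\,d\nu,\qquad k(0)=1 .$$
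The coordinates of $\theta(t)\in\mathbb R^n$ are independent copies of $\vartheta(t)/\sqrt n$. The direction of the source is $a(t)=\theta(t)/\|\theta(t)\|$.

Examples arrive at times $t_i=i/(\alpha n)$, $i\ge1$. We use only that an interval of length $\ell$ in $(0,\infty)$ contains $\alpha n\ell+o(n)$ of these times. The $i$th example is $(x_i,y_i)$, where
$$x_i=s_i\,a(t_i)+\{I-a(t_i)a(t_i)^T\}g_i . \tag{2.1}$$
The real pairs $(s_i,y_i)$ are independent copies of $(s,y)$, the $g_i$ are independent $N(0,I)$ vectors, and the pairs, the $g_i$ and $\theta$ are mutually independent.

Thus $x_i$ is an orthogonal mixture of $s_i$ and $n-1$ Gaussian sources. In source separation there is no label, and $y$ is a constant. The perceptron is the case $s\sim N(0,1)$, $y=\operatorname{sign}s$. The law of $(s,y)$ and the spectrum $S$ are regarded as known.

The *accuracy* of a unit vector $\hat w$ at time $t$ is $q=(\hat w^Ta(t))^2$. Up to sign, the signal that it extracts from a new example has the form
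$$u_q=\sqrt q\,s+\sqrt{1-q}\,\xi , \tag{2.2}$$
with $\xi\sim N(0,1)$ independent of $(s,y)$. Let $P_0$ be the product of $N(0,1)$ and the law of $y$, and put
$$D(q)=\mathrm{KL}\{\text{law of }(u_q,y)\,\|\,P_0\},\qquad 0\le q\le1 . \tag{2.3}$$
For an unlabeled source of mean zero and variance one, this is the negentropy of $u_q$. We assume the following throughout.

*Condition A:* $E[s^2]<\infty$ and $0<D(1)<\infty$.

A *calibration* is side information $\mathcal C$ that is conditionally independent of the examples given the path $\theta$ and has mutual information $I(\theta;\mathcal C)=O(n)$. It includes any internal randomness of the algorithm. An *on-line tracker* computes a unit vector $\hat w_i$ from $\mathcal C$ and the first $i$ examples. A *batch estimator* may use $\mathcal C$ and all the examples $\mathcal X_T$ up to a horizon $T$. The calibration does not depend on $T$, and computation and memory are unrestricted.

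Let $Q_{n,T}$ be the average of $E[(\hat w_i^Ta(t_i))^2]$ over $t_i\le T$. The *long-run accuracy* is $\limsup_{T\to\infty}\limsup_{n\to\infty}Q_{n,T}$.

The drift enters through
$$J(\gamma)=\frac1{4\pi}\int\log\{1+\gamma S(\nu)\}\,d\nu,\qquad R(p)=\sup_{\gamma\ge0}\Big\{J(\gamma)-\frac{\gamma(1-p)}2\Big\}. \tag{2.4}$$
The function $R$ is nondecreasing and lower semicontinuous. It vanishes for $p\le0$ because $J(\gamma)\le\gamma/2$. Put
$$\Pi(p)=\alpha D(p)-R(p),\qquad F=F(\alpha)=\max_{0\le p\le1}\Pi(p). \tag{2.5}$$
Let $p_-$ and $p_+$ be the smallest and largest maximizers. Since $D$ is continuous and strictly increasing (Lemma 1), a number $q_{\rm on}$ is defined by
$$\alpha D(q_{\rm on})=F(\alpha). \tag{2.6}$$

**Main Result:**

1. *No on-line tracker has long-run accuracy above $q_{\rm on}$. Every $q<q_{\rm on}$ is sustained by a tracker that stores $O(n)$ examples and uses $O(n)$ arithmetic operations per example, with constants independent of the horizon.*
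2. *No batch estimator has long-run accuracy above $p_+$. Every $q<p_-$ is attained at the same cost and with a bounded delay. One has $p_-=p_+$ for all but countably many $\alpha$.*

Our tracker is calibrated only by noisy averages of $\theta$ on a bounded interval before time zero. Since $k(t)\to0$, the later directions are nearly orthogonal to these.

The result gives a sharp threshold
$$\alpha_c=\inf_{0<p\le1}\frac{R(p)}{D(p)} . \tag{2.7}$$
For $\alpha<\alpha_c$, even batch estimation has long-run accuracy zero. For $\alpha>\alpha_c$, the source can be tracked efficiently on-line.

For Markov drift, $k(t)=e^{-|t|}$, we have $S(\nu)=2/(1+\nu^2)$ and $J(\gamma)=(\sqrt{1+2\gamma}-1)/2$. Hence $R(p)=p^2/\{4(1-p)\}$, and
$$D(q_{\rm on})=\max_{0\le p<1}\Big\{D(p)-\frac{p^2}{4\alpha(1-p)}\Big\}. \tag{2.8}$$

## III. ESTIMATING FUNCTIONS AND GAUSSIAN OBSERVATIONS

For $0<q<1$, define
$$\psi_q(u,y)=\frac{E[s\mid u_q=u,\,y]-\sqrt q\,u}{1-q},\qquad \Psi(q)=E[\psi_q(u_q,y)^2].$$

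**Lemma 1:** $\Psi$ is nondecreasing, and $D(q)=\frac12\int_0^q\Psi$. In particular, $D$ is continuous, convex and strictly increasing on $[0,1]$.

*Proof:* Conditionally on $y$, (2.2) is the Ornstein–Uhlenbeck flow at time $-\frac12\log q$. Differentiating the Gaussian convolution shows that $\sqrt q\,\psi_q$ is the logarithmic derivative of the density of $u_q$ relative to $N(0,1)$. The integral formula is therefore de Bruijn's identity [5], averaged over $y$.

For $q'<q$, realize $u_{q'}$ by continuing the flow from $u_q$. The derivative commutes with the flow up to the factor $\sqrt{q'/q}$, which gives $\psi_{q'}=E[\psi_q\mid u_{q'},y]$. Hence $\Psi(q')\le\Psi(q)$.

Finally, $D(q)>0$ for $q>0$, because Gaussian convolution is injective and $D(1)>0$. A convex function with this property and $D(0)=0$ is strictly increasing. ∎

Write $f'$ for $\partial f/\partial u$. Gaussian integration by parts in $\xi$ gives, for smooth compactly supported $f$ evaluated at $(u_q,y)$,
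$$E[fs]-\sqrt q\,E[f']=E[f\psi_q]. \tag{3.1}$$

**Lemma 2:** If $0<\gamma<\alpha\Psi(q)$, there is such an $f$ with $\alpha E[f^2]=\alpha E[f\psi_q]=\gamma$.

*Proof:* These functions form a dense subspace of an infinite-dimensional $L^2$ space. The ratio $E[f\psi_q]^2/E[f^2]$ therefore takes the value zero and values arbitrarily close to $\Psi(q)$. Along a segment joining two such functions, it takes the value $\gamma/\alpha$. Multiply that $f$ by $E[f\psi_q]/E[f^2]$. ∎

Divide time into blocks $((b-1)\delta,b\delta]$. Let $\bar\vartheta_b$ and $\bar\theta_b$ be the averages of $\vartheta$ and $\theta$ on block $b$, and put
$$\omega=\max_{|t|\le2\delta}\|\vartheta(t)-\vartheta(0)\|_{L^2}.$$
Then $\omega\to0$ as $\delta\to0$. An *observation of strength* $\gamma_j$ of block $j$ is
$$Z_j=\gamma_j\delta\,\bar\vartheta_j+\sqrt{\gamma_j\delta}\,N_j , \tag{3.2}$$
where the $N_j$ are independent standard Gaussian noises. The vector version has $\bar\theta_j$ in place of $\bar\vartheta_j$ and $N_j\sim N(0,I/n)$. Adding observations with independent noises adds their strengths. An observation can be weakened by rescaling it and adding noise.

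For a profile $\gamma=(\gamma_1,\dots,\gamma_K)$, let $M_K(\gamma)=I(\vartheta;Z_1,\dots,Z_K)$. Let $V$ be the conditional covariance matrix of $(\bar\vartheta_1,\dots,\bar\vartheta_K)$ given these observations. The usual Gaussian formulas show that $M_K$ is concave and that
$$\frac{\partial M_K}{\partial\gamma_j}=\frac{\delta V_{jj}}2,\qquad E[\bar\vartheta_j\mid Z]=\sum_lV_{jl}Z_l . \tag{3.3}$$

**Lemma 3:** For every profile $\gamma$ and every constant $\lambda\ge0$,
$$M_K(\gamma)\ge\delta\sum_j\{J(\gamma_j)-\omega\gamma_j\},\qquad \limsup_{K\to\infty}\frac{M_K(\lambda\mathbf 1)}{K\delta}\le J(\lambda).$$

The proof is given in Appendix A.

## IV. A SELF-SUSTAINING WINDOW

Section V will show that an estimate of accuracy above $p$ turns the examples in a block into an observation of any strength below $\alpha\Psi(p)$. We look for a profile whose observations give enough accuracy to reproduce the profile. A small margin will allow it to be reproduced one block later.

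Fix $\varepsilon\in(0,1)$ and take $\delta$ so small that $\omega<\varepsilon/8$. Put
$$\tilde D(q)=(1-\varepsilon)\alpha D((q-\varepsilon)_+),\qquad \Gamma=(1-\varepsilon)\alpha\Psi(1-\varepsilon).$$
The number $e(\varepsilon)=\max_{[0,1]}(\alpha D-\tilde D)$ tends to zero with $\varepsilon$. Since $\tilde D$ is convex with slopes in $[0,\Gamma/2]$,
$$\tilde D(q)=\max_{0\le\gamma\le\Gamma}\Big\{\frac{\gamma q}2-C(\gamma)\Big\},\qquad\text{where}\quad C(\gamma)=\max_{0\le q\le1}\Big\{\frac{\gamma q}2-\tilde D(q)\Big\}. \tag{4.1}$$

For the converse, we allow an auxiliary observation $Y_j$ of strength $\lambda\ge0$ in every block. The actual tracker has $\lambda=0$. Define
$$\Phi(\gamma)=\delta\sum_{j=1}^K\Big\{\frac{\gamma_j}2-C(\gamma_j)\Big\}-M_K(\gamma+\lambda\mathbf 1),\qquad F_K(\lambda)=\max_{\gamma\in[0,\Gamma]^K}\Phi(\gamma), \tag{4.2}$$
with $F_0=0$. From now on $\gamma$ denotes a maximizer, $V$ is the conditional covariance for $\gamma+\lambda\mathbf 1$, and
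$$q_j=1-V_{jj}\in[0,1),\qquad p_j=q_j-\varepsilon/2 .$$

**Lemma 4:**

(a) If $\gamma_j>0$, then $q_j\ge\varepsilon$ and $\gamma_j<\alpha\Psi(p_j)$.

(b) For $\lambda=0$,
$$\frac{F_K(0)}{K\delta}\le\frac1K\sum_j\Pi((q_j-\varepsilon)_+)\le F,\qquad \liminf_{K\to\infty}\frac{F_K(0)}{K\delta}\ge F-e(\varepsilon).$$

(c) For $\lambda=0$, the last block satisfies $\delta\tilde D(q_K)\ge F_K(0)-F_{K-1}(0)$.

*Proof:* By concavity of $M_K$ and (3.3), every $\gamma'\in[0,\Gamma]^K$ satisfies
$$0\ge\Phi(\gamma')-\Phi(\gamma)\ge\delta\sum_j\Big\{\frac{(\gamma_j'-\gamma_j)q_j}2-C(\gamma'_j)+C(\gamma_j)\Big\}.$$
Hence $\gamma_j$ attains the first maximum in (4.1) at $q=q_j$:
$$\gamma_jq_j/2-C(\gamma_j)=\tilde D(q_j). \tag{4.3}$$
It follows that $q_j$ attains the second maximum at $\gamma=\gamma_j$. Thus $\gamma_j/2$ is at most the right derivative of $\tilde D$ at $q_j$. This derivative is zero if $q_j<\varepsilon$, and is at most $(1-\varepsilon)\alpha\Psi(p_j)/2$ otherwise. This proves (a).

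Now let $\lambda=0$. By (4.3),
$$F_K(0)=\delta\sum_j\tilde D(q_j)-\Big\{M_K(\gamma)-\frac\delta2\sum_j\gamma_jV_{jj}\Big\}.$$
For every nonnegative profile $\gamma'$, concavity and Lemma 3 bound the braces from below by
$$M_K(\gamma')-\frac\delta2\sum_j\gamma'_jV_{jj}\ge\delta\sum_j\Big\{J(\gamma_j')-\frac{\gamma_j'(1-q_j+2\omega)}2\Big\}.$$
The supremum of the right side is $\delta\sum_jR(q_j-2\omega)$, which is at least $\delta\sum_jR((q_j-\varepsilon)_+)$. This gives the upper bounds in (b).

For the lower bound, let $\gamma_*$ attain the first maximum in (4.1) at $q=p_+$, and use the constant profile $\gamma_*\mathbf 1$. By Lemma 3, the lower limit is at least
$$\tilde D(p_+)+\frac{\gamma_*(1-p_+)}2-J(\gamma_*)\ge\tilde D(p_+)-R(p_+)\ge F-e(\varepsilon).$$

For (c), delete the last block from the maximizing profile. By concavity, the information decreases by at least $\delta\gamma_KV_{KK}/2$. Therefore
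$$F_K(0)-F_{K-1}(0)\le\delta\Big\{\frac{\gamma_K}2-C(\gamma_K)-\frac{\gamma_KV_{KK}}2\Big\}=\delta\tilde D(q_K).\qquad∎$$

Suppose that $q_j\ge\varepsilon$. Let $\sigma_j^2$ be the variance of $m_j=\sum_lV_{jl}(Z_l+Y_l)$, and let $\rho_j(t)$ be the correlation of $m_j$ with $\vartheta(t)$. For $t$ in block $j$ or $j+1$, we have $\|\vartheta(t)-\bar\vartheta_j\|_{L^2}\le\omega$. Hence
$$\sigma_j^2=E[\bar\vartheta_j^2]-V_{jj}\ge q_j-2\omega,\qquad \rho_j(t)\ge\sigma_j-\omega>0 .$$
On both blocks, it follows that
$$\rho_j(t)^2\ge q_j-4\omega>p_j . \tag{4.4}$$
In particular, $c_j(t)=\sqrt{p_j}/\rho_j(t)$ is less than one there.

## V. SLIDING-WINDOW LEARNING

For every $j$ with $\gamma_j>0$, choose $f_j$ by Lemma 2 with $q=p_j$ and $\gamma=\gamma_j$. This is possible by Lemma 4(a).

The algorithm keeps the latest $K$ blocks in positions $1,\dots,K$. It stores a vector $z_j\in\mathbb R^n$ for each position and a number $h_i$ for each example in the window. Its estimates are
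$$w_j=\sigma_j^{-1}\sum_lV_{jl}(z_l+Y_l)\qquad(q_j\ge\varepsilon), \tag{5.1}$$
where $Y_l$ is the auxiliary vector observation of the block in position $l$. It is zero when $\lambda=0$.

The calibration consists of observations of strength $\Gamma$ of the $K$ blocks before time zero. Its information is at most $nK\delta\Gamma/2$. The initial $z_j$ are obtained by weakening these observations to strengths $\gamma_j$.

When a new block is complete, it receives position $K+1$, and one *sweep* is made. First, all the $w_j$ are computed. Then the oldest block is discarded and, for $j=1,\dots,K$, the block in position $j+1$ moves to position $j$ as follows.

- If $\gamma_j=0$, its vector $z_j$ and its numbers $h_i$ are set to zero.
- If it lies before time zero, $z_j$ is obtained by weakening its calibration to strength $\gamma_j$.
- Otherwise, for the examples $i$ in this block, compute

$$u_i=c_j(t_i)\{w_j^Tx_i-\sigma_j^{-1}V_{j,j+1}h_i^{\rm old}\}+\sqrt{1-c_j(t_i)^2}\,\xi_i,\qquad h_i=f_j(u_i,y_i), \tag{5.2}$$
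$$z_j=\frac1n\sum_ih_ix_i-\alpha E[f_j']\Big(\int_{j\delta}^{(j+1)\delta}c_j(t)\,dt\Big)w_j . \tag{5.3}$$

Here time is measured from the left end of the old window, the $\xi_i$ are fresh standard Gaussian numbers, and $E[f_j']$ is evaluated at $(u_{p_j},y)$. The term containing $h_i^{\rm old}$ is absent for $j=K$. The two subtracted terms correct for the repeated use of the same examples.

A sweep costs $O(n^2)$ operations and is made once per $\alpha\delta n$ examples. The algorithm does not depend on the horizon.

**Lemma 5:** After any fixed number of sweeps, the inner products among the vectors $z_j$, $Y_j$ and $\theta(t)$ converge in probability, as $n\to\infty$, to the covariances of the scalar variables $Z_j$, $Y_j$ and $\vartheta(t)$ for the current window.

The proof is given in Appendix B.

**Theorem 1:** For every $q<q_{\rm on}$, the parameters can be chosen so that the normalized $w_K$, used during the following block, has accuracy above $q$ at any given time with probability tending to one. For every $q<p_-$, they can be chosen so that estimates with delay at most $K\delta$ satisfy $\liminf_T\liminf_nQ_{n,T}\ge q$.

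*Proof:* Take $\lambda=0$. By Lemma 5 and (4.4), the accuracy of $w_j$ converges to $\rho_j(t)^2>p_j$ on the blocks in positions $j$ and $j+1$. The mean square continuity of $\theta$ is uniform in $n$, so the same lower bound applies to time averages.

For the first assertion we may assume $F>0$. Sum Lemma 4(c) over $K$ and use the lower bound in Lemma 4(b). This shows that some window length $K$ has
$$\tilde D(q_K)\ge F-2e(\varepsilon).$$
For small $\varepsilon$ the right side is positive, so $q_K>\varepsilon$. Moreover $\alpha D(p_K)\ge\tilde D(q_K)$. By (2.6), $p_K>q$ when $\varepsilon$ is small enough.

For the second assertion, take $K$ large and estimate the whole window by the normalized $w_j$ after every $K$th sweep. Any unit vector may be used where $q_j<\varepsilon$. The limiting average accuracy is at least $K^{-1}\sum_j(q_j-\varepsilon)_+$. By Lemma 4(b), the average of $\Pi((q_j-\varepsilon)_+)$ is at least $F-2e(\varepsilon)$. For $q<q'<p_-$, upper semicontinuity gives $\max_{[0,q']}\Pi<F$. Hence the fraction of positions with $(q_j-\varepsilon)_+\le q'$ tends to zero with $\varepsilon$. ∎

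## VI. THE LIMIT OF ON-LINE TRACKING

The algorithm also proves its own optimality. Its success forces the examples to carry a certain amount of information about the path. A better tracker would make each new example too predictable for them to carry that much.

**Lemma 6:**
$$\liminf_{T\to\infty}\liminf_{n\to\infty}\frac{I(\theta;\mathcal X_T)}{nT}\ge\alpha D(1)-F(\alpha).$$

*Proof:* Fix $\varepsilon$ and $\delta$ as in Section IV, a number $\Lambda>1/\delta$, and $K$. Since the information increases with $T$, we may take $T$ to be a multiple of $K\delta$.

Let $Y^\lambda$ be independent-noise observations of strength $\lambda$ of all the blocks in $(0,T]$. Let $\mathcal C$ be the calibration of Section V together with further observations of strength $\Lambda$ of the same $K$ blocks. The algorithm can then be run for every $\lambda\le\Lambda$. Conditional independence given $\theta$ yields
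$$I(\theta;\mathcal X_T)+I(\theta;\mathcal C)\ge I(Y^\Lambda;\mathcal X_T,\mathcal C)=I(\theta;Y^\Lambda)-I(\theta;Y^\Lambda\mid\mathcal X_T,\mathcal C). \tag{6.1}$$

In a Gaussian channel, the derivative of the information with respect to the signal-to-noise ratio is half the minimum mean square error [15]. Applied conditionally, this gives
$$I(\theta;Y^\Lambda\mid\mathcal X_T,\mathcal C)=\frac{n\delta}2\int_0^\Lambda\sum_{b=1}^{T/\delta}E\big\|\bar\theta_b-E[\bar\theta_b\mid\mathcal X_T,\mathcal C,Y^\lambda]\big\|^2d\lambda . \tag{6.2}$$

For each $\lambda$, run the algorithm with a maximizer of (4.2). After every $K$th sweep, estimate the block averages by $\sum_lV_{jl}(z_l+Y_l)$. By Lemma 5, the squared errors converge in probability to $V_{jj}$. They also converge in mean after the estimates are projected onto the ball of radius two.

The function $F_K(\lambda)$ is convex and Lipschitz. By (3.3), its derivative is $-\frac\delta2\sum_jV_{jj}$ wherever it exists. Each error in (6.2) is at most one, so Fatou's lemma gives
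$$\limsup_n\frac{I(\theta;Y^\Lambda\mid\mathcal X_T,\mathcal C)}{nT}\le\frac{F_K(0)-F_K(\Lambda)}{K\delta}\le F-\frac{F_K(\Lambda)}{K\delta}. \tag{6.3}$$

An observation of strength $\Lambda$ leaves a variance of at most $1/(\Lambda\delta)$. Concavity therefore gives $M_K(\gamma'+\Lambda\mathbf 1)\le M_K(\Lambda\mathbf 1)+\sum_j\gamma_j'/(2\Lambda)$ for every profile $\gamma'$. By (4.1),
$$F_K(\Lambda)\ge K\delta\,\tilde D\Big(1-\frac1{\Lambda\delta}\Big)-M_K(\Lambda\mathbf 1). \tag{6.4}$$

The sequence $M_K(\Lambda\mathbf 1)$ is subadditive in $K$, so $M_K(\Lambda\mathbf 1)/(K\delta)$ converges to its infimum $\mu$. Also $I(\theta;Y^\Lambda)=nM_{T/\delta}(\Lambda\mathbf 1)\ge nT\mu$, and $I(\theta;\mathcal C)=O(n)$ independently of $T$. By (6.1), (6.3) and (6.4), the required lower limit is at least
$$\tilde D\Big(1-\frac1{\Lambda\delta}\Big)-F+\mu-\frac{M_K(\Lambda\mathbf 1)}{K\delta}.$$
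Let $K\to\infty$, then $\Lambda\to\infty$, and finally $\varepsilon\to0$. ∎

**Lemma 7:** For every $\tau>0$, the following holds when $\delta$ is small enough. Let $\mathcal E$ be the $m$ examples in one block, and let $t_*$ be a fixed time in that block or the preceding one. Let $\mathcal F$ be conditionally independent of $\mathcal E$ given $\theta$. If a unit vector $\hat w$ computed from $\mathcal F$ has expected accuracy $Q$ at time $t_*$, then, as $n\to\infty$,
$$I(\theta;\mathcal E\mid\mathcal F)\le m\{D(1)-D(Q)+\tau+o(1)\}.$$

*Proof:* For $\rho\in[-1,1]$, put $u(\rho)=\rho s+\sqrt{1-\rho^2}\,\xi$. The relative entropy of $(u(\rho),y)$ with respect to $P_0$ is $D(\rho^2)$. By the variational formula for relative entropy, there is a bounded Lipschitz function $\varphi$ with
$$\int e^\varphi dP_0=1,\qquad E[\varphi(u(\rho),y)]>D(\rho^2)-\tau .$$
Both sides of the inequality are continuous in $\rho$. By compactness, there are finitely many such functions $\varphi_\iota$ and a number $\kappa>0$ such that every $\rho$ has an index $\iota$ with
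$$E[\varphi_\iota(u(\rho'),y)]\ge D(\rho^2)-\tau\qquad\text{whenever }|\rho'-\rho|\le\kappa . \tag{6.5}$$

Take $\delta$ with $\omega<\kappa$, and let $\iota$ be the index belonging to $\rho=\hat w^Ta(t_*)$. It is a function of $(\theta,\mathcal F)$ with bounded entropy. Hence
$$I(\theta;\mathcal E\mid\mathcal F)\le I(\theta;\mathcal E\mid\mathcal F,\iota)+O(1).$$

A conditional mutual information is at most the mean relative entropy with respect to any reference law determined by the conditioning variables. Use independent examples with density $\exp\varphi_\iota(\hat w^Tx,y)$ relative to the product of $N(0,I)$ and the law of $y$. Example $i$ then contributes
$$D(1)-E[\varphi_\iota(\hat w^Tx_i,y_i)].$$
Given $(\theta,\mathcal F)$, the pair $(\hat w^Tx_i,y_i)$ has the law of $(u(\rho'),y)$ with $\rho'=\hat w^Ta(t_i)$. The probability that $\|a(t_i)-a(t_*)\|>\kappa$ tends to zero uniformly in $i$. By (6.5), the contribution is at most $D(1)-E[D(\rho^2)]+\tau+o(1)$. Jensen's inequality completes the proof. ∎

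**Theorem 2:** No on-line tracker has long-run accuracy above $q_{\rm on}$. Moreover, both the upper and the lower limit of $I(\theta;\mathcal X_T)/(nT)$, as $n\to\infty$ and then $T\to\infty$, equal $\alpha D(1)-F(\alpha)$.

*Proof:* Let $\mathcal E_b$ be the examples in block $b$. The chain rule gives
$$I(\theta;\mathcal X_T)\le I(\theta;\mathcal C)+\sum_bI(\theta;\mathcal E_b\mid\mathcal C,\mathcal E_1,\dots,\mathcal E_{b-1}).$$
The calibration and the first block contribute $O(n)$. For $b\ge2$, apply Lemma 7 with the estimate $\hat w_i$ from block $b-1$ that has the greatest expected accuracy. Let $Q$ be the long-run accuracy. Jensen's inequality over the blocks, Lemma 6, and the limit $\tau\to0$ give
$$\alpha D(1)-F\le\alpha\{D(1)-D(Q)\}.$$
Thus $Q\le q_{\rm on}$.

Applied to the trackers of Theorem 1, the same chain rule bounds the upper limit of the information rate by $\alpha\{D(1)-D(q_{\rm on})\}$. This equals the bound in Lemma 6. ∎

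## VII. ON-LINE VERSUS BATCH TRACKING

**Theorem 3:** No batch estimator has long-run accuracy above $p_+$.

*Proof:* Let the long-run accuracy be $Q$. Generate a second stream $\mathcal X'_T$ from the same path, with $\alpha'n$ examples per unit time and fresh sources and noises. If $\mathcal E'_b$ are its blocks, conditional independence gives
$$I(\theta;\mathcal X_T,\mathcal X_T')\le I(\theta;\mathcal X_T)+I(\theta;\mathcal C)+\sum_bI(\theta;\mathcal E_b'\mid\mathcal C,\mathcal X_T).$$
Apply Lemma 6 at rate $\alpha+\alpha'$ to the left side, and Theorem 2 to the first term on the right. Apply Lemma 7 to the sum, using the best batch estimate in each block. We obtain
$$(\alpha+\alpha')D(1)-F(\alpha+\alpha')\le\alpha D(1)-F(\alpha)+\alpha'\{D(1)-D(Q)\}.$$
If $p'$ is a maximizer of (2.5) at rate $\alpha+\alpha'$, it follows that
$$D(Q)\le\frac{F(\alpha+\alpha')-F(\alpha)}{\alpha'}\le D(p').$$
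As $\alpha'\to0$, every cluster point of $p'$ is a maximizer at rate $\alpha$. Hence $Q\le p_+$. ∎

Both $D(p_-)$ and $D(p_+)$ are subgradients of the convex function $F(\alpha)$. They therefore coincide except at countably many $\alpha$. This completes the proof of the Main Result. Since $F(0)=0$, it also gives
$$D(q_{\rm on}(\alpha))=\frac1\alpha\int_0^\alpha D(p_+(\alpha'))\,d\alpha' . \tag{7.1}$$
The negentropy reached on-line is the average, over all lower sampling rates, of the negentropy reached by batch estimation. This is a counterpart for source separation of the relation between filtering and smoothing in a Gaussian channel [15].

The two accuracies can behave very differently at the threshold. By (2.6), $q_{\rm on}$ is always continuous in $\alpha$. Suppose that the drift is Markov and that $D(p)=o(p^2)$ as $p\to0$. Then $\alpha_c>0$, and $\Pi$ is negative for all small positive $p$. Consequently, the batch accuracy jumps at $\alpha_c$, whereas the on-line accuracy rises continuously from zero.

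The results extend to any fixed number $r$ of non-Gaussian sources. Let the columns of $\Theta(t)$ be independent copies $\theta^1,\dots,\theta^r$ of $\theta$, put $A=\Theta(\Theta^T\Theta)^{-1/2}$, and let
$$x_i=A(t_i)s_i+\{I-A(t_i)A(t_i)^T\}g_i . \tag{7.2}$$

**Theorem 4:** Suppose that there are no labels and that the $r$ components of $s_i$ are independent, have mean zero and satisfy Condition A. Then the Main Result holds for each column of $A$, with the function $D$ of the corresponding source.

*Proof:* See Appendix C.

## VIII. EFFICIENCY OF NATURAL GRADIENT LEARNING

We return to one source and take $k(t)=e^{-|t|}$. By (2.8), the least sampling rate for which $q_{\rm on}\ge q$, where $0<q<1$, is
$$\alpha_{\rm opt}(q)=\min_{q<p<1}\frac{p^2}{4(1-p)\{D(p)-D(q)\}} . \tag{8.1}$$

The natural gradient rule on the unit sphere replaces $w$ by the normalization of
$$w+n^{-1}f(u,y)(x-uw),\qquad u=w^Tx .$$
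Here $f$ is bounded and continuous, and the constant learning rate is absorbed in it.

The limiting dynamics are classical [9], [18], [26]. One example changes $\rho=w^Ta$ by
$$n^{-1}\{f\cdot(s-\rho u)-\rho f^2/2-\rho/\alpha\},$$
apart from a centered term of variance $O(n^{-2})$ and a remainder of mean size $o(1/n)$. The fluctuations vanish over $O(n)$ steps. For $\rho>0$, the accuracy $q=\rho^2$ therefore obeys
$$\dot q=\alpha(1-q)^2\Psi(q)-2q-\alpha E\big[\{\sqrt q\,f-(1-q)\psi_q\}^2\big]. \tag{8.2}$$
For $\rho<0$, replace $f(u,y)$ by $-f(-u,y)$. At any chosen accuracy, the last term can be made arbitrarily small by the choice of $f$. Put
$$\alpha_{\rm NG}(q)=\inf_{q\le p<1}\frac{2p}{(1-p)^2\Psi(p)} . \tag{8.3}$$
From a sufficiently accurate start, some natural gradient rule sustains accuracy $q$ if $\alpha>\alpha_{\rm NG}(q)$. None does if $\alpha<\alpha_{\rm NG}(q)$. The ratio $\alpha_{\rm opt}/\alpha_{\rm NG}$ is thus the efficiency of the best such rule relative to all trackers.

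**Theorem 5:** For every source satisfying Condition A and every $0<q<1$,
$$\frac14\le\frac{\alpha_{\rm opt}(q)}{\alpha_{\rm NG}(q)}\le1 .$$
If $D(1)-D(q)\sim c(1-q)^\beta$ as $q\to1$, where $c>0$ and $0<\beta\le1$, then
$$\lim_{q\to1}\frac{\alpha_{\rm opt}(q)}{\alpha_{\rm NG}(q)}=\frac{(1+\beta)^{1+1/\beta}}4 . \tag{8.4}$$

*Proof:* Convexity gives $D(p)-D(q)\ge\Psi(q)(p-q)/2$. Taking $p=2q/(1+q)$ in (8.1), we obtain
$$\alpha_{\rm opt}(q)\le\frac{2q}{(1-q)^2\Psi(q)} .$$
Since $\alpha_{\rm opt}$ is nondecreasing, $\alpha_{\rm opt}\le\alpha_{\rm NG}$. Conversely, (8.3) and Lemma 1 give
$$D(p)-D(q)\le\frac1{\alpha_{\rm NG}(q)}\int_q^p\frac{z\,dz}{(1-z)^2}\le\frac{p^2}{(1-p)\,\alpha_{\rm NG}(q)} .$$
Substitution in (8.1) proves the bound $1/4$.

For the limit, put $v=1-q$. Because $\Psi$ is monotone, the assumed asymptotic relation can be differentiated, giving $\Psi(q)\sim2c\beta v^{\beta-1}$. Hence $1/\alpha_{\rm NG}\sim c\beta v^{1+\beta}$. Writing $1-p=zv$ in (8.1) gives
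$$\frac1{\alpha_{\rm opt}}\sim4cv^{1+\beta}\max_{0\le z\le1}z(1-z^\beta)=4c\beta(1+\beta)^{-1-1/\beta}v^{1+\beta}.\qquad∎$$

When the Fisher information is finite, $\Psi$ is bounded and $\beta=1$. The limit (8.4) is then one, so the efficiency of natural gradient learning found in [2] persists under slow drift.

For the uniform source and the noiseless perceptron, the noise in (2.2) rounds each jump of the density over a width of order $\sqrt{1-q}$. Rescaling the entropy integral near the jumps gives $\beta=1/2$. The tracking efficiency is then $27/32$, in place of the value one half for a fixed perceptron.

## IX. CONCLUSIONS

The best on-line and batch accuracies for a drifting source have been expressed through one scalar maximization, for every spectral density of the drift. The two become positive at the same critical sampling rate. A calibrated sliding window approaches both with $O(n)$ operations per example. For Markov drift, natural gradient learning needs at most four times the optimal sampling rate, and its limiting efficiency is determined by the regularity of the source density.

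The dimension tends to infinity before the horizon does. The algorithm uses the source law and the drift spectrum, and it needs an initial calibration. Condition A excludes noiseless discrete sources. The case in which the number of non-Gaussian sources is proportional to $n$ remains open.

## APPENDIX A
## PROOF OF LEMMA 3

Work in the Hilbert space spanned by the variables $\vartheta(t)$. Regard the profile as a step function $\gamma(t)$, and define
$$B_\gamma=\int\gamma(t)\,\vartheta(t)\otimes\vartheta(t)\,dt,\qquad \bar B_\gamma=\delta\sum_j\gamma_j\,\bar\vartheta_j\otimes\bar\vartheta_j .$$
Then $M_K(\gamma)=\frac12\log\det(I+\bar B_\gamma)$. Put $\mathcal M(\gamma)=\frac12\log\det(I+B_\gamma)$.

Jensen's inequality gives $\bar B_\gamma\preceq B_\gamma$. The trace of the difference is $\delta\sum_j\gamma_j(1-E[\bar\vartheta_j^2])\le2\omega\delta\sum_j\gamma_j$. Hence
$$\mathcal M(\gamma)-\omega\delta\sum_j\gamma_j\le M_K(\gamma)\le\mathcal M(\gamma). \tag{A.1}$$

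The quantity $v_\gamma(t)=\langle\vartheta(t),(I+B_\gamma)^{-1}\vartheta(t)\rangle$ is the conditional variance of $\vartheta(t)$ when the process is observed in white noise with signal-to-noise density $\gamma(\cdot)$. For a constant density $\lambda$ on the whole line, Wiener's smoothing formula [28] gives the variance
$$\frac1{2\pi}\int\frac{S(\nu)}{1+\lambda S(\nu)}\,d\nu=2J'(\lambda).$$

Differentiating along the profiles $\gamma\wedge\lambda=\min(\gamma,\lambda)$ gives
$$\mathcal M(\gamma)=\frac12\int_0^\infty\int_{\{t:\gamma(t)>\lambda\}}v_{\gamma\wedge\lambda}(t)\,dt\,d\lambda . \tag{A.2}$$
The integrand is at least $2J'(\lambda)$, since the profile $\gamma\wedge\lambda$ is everywhere at most $\lambda$. Thus $\mathcal M(\gamma)\ge\int J(\gamma(t))\,dt$, and (A.1) proves the first assertion.

For a constant profile on $[0,K\delta]$, the integrand in (A.2) is at most one. By martingale convergence and stationarity, it tends to $2J'(\lambda)$ as the distances from $t$ to both ends tend to infinity. Dominated convergence and (A.1) prove the second assertion. ∎

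## APPENDIX B
## PROOF OF LEMMA 5

We use the state evolution theorem [7], in its version with side information and memory of earlier iterates [11], [17]. Only the following special case is needed.

*State evolution.* Let $G$ be an $m\times n$ matrix of independent $N(0,1)$ entries, with $m/n\to\kappa\in(0,\infty)$. Let the following be independent of $G$:

- vectors $e_1,\dots,e_d$ such that the rows of $\sqrt n\,[e_1\cdots e_d]$ are independent with a common centered Gaussian law;
- finite-dimensional marks $\chi_1,\dots,\chi_m$ whose empirical law converges in the quadratic Wasserstein distance $W_2$ to the law of a variable $\chi$.

For finitely many $r$, let $w^r$ be a fixed linear combination of the $e$'s and of $N^1,\dots,N^{r-1}$. Denote the coefficient of $N^l$ by $b_{rl}$, and define
$$U^r=Gw^r-\sum_{l<r}b_{rl}h^l,\qquad h_i^r=H_r(U_i^1,\dots,U_i^r,\chi_i),$$
$$N^r=\frac1nG^Th^r-\kappa\sum_{l\le r}E[\partial_lH_r]\,w^l . \tag{B.1}$$
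The $H_r$ are Lipschitz and continuously differentiable in the $U$'s. Expectations refer to centered Gaussian variables $U^l$, independent of $\chi$, with covariances $\lim (w^l)^Tw^{l'}$. Then, in probability, the empirical law of $(U_i^1,\dots,U_i^r,\chi_i)$ converges to this law in $W_2$, and
$$(N^r)^Te_l\to0,\qquad (N^r)^TN^l\to\kappa E[H_rH_l]. \tag{B.2}$$

*Step 1: Stability.* Fix the number of sweeps, and let $X$ have the examples $x_i^T$ as rows. It differs from the Gaussian matrix $G$ with rows $g_i^T$ by a matrix of Frobenius norm $O_p(\sqrt n)$. Hence $\|X\|_{\rm op}=O_p(\sqrt n)$.

Measure $w$ and $z$ in Euclidean norm, and $u$ and $h$ in Euclidean norm divided by $\sqrt n$. The algorithm is then a finite composition of maps with Lipschitz constants $O_p(1)$, and all its iterates are $O_p(1)$. Suppose that $X/\sqrt n$ in operator norm, the supplied vectors, and the scalar coefficients are changed by at most $\tau$. Every iterate then changes by $O_p(\tau)$.

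*Step 2: Freezing the direction on small cells.* Divide each block into equal cells of length $\delta'$. For an example in the cell with right end $t'$, replace $x_i$ by
$$x_i'=g_i+(s_i-\zeta_i)\theta(t'),\qquad \zeta_i=g_i^T\theta(t').$$
Replace all block averages by the corresponding Riemann sums. Recompute $V$, $\sigma_j$, $\rho_j$ and $c_j$ for this piecewise constant process, keeping $\gamma_j$, $p_j$ and $f_j$ unchanged. The recomputed quantities converge uniformly to the original ones as $\delta'\to0$. By the margin in (4.4), $c_j<1$ still holds for small $\delta'$.

Since $x_i=g_i+\{s_i-g_i^Ta(t_i)\}a(t_i)$,
$$E\big[\|x_i-x_i'\|^2\mid\theta\big]\le\text{const}\cdot\|a(t_i)-\theta(t')\|^2\{1+\|\theta(t')\|^2\}.$$
Thus $E\|X-X'\|_F^2/n\to0$ as $n\to\infty$ and then $\delta'\to0$. The constants in Step 1 do not depend on $\delta'$. It suffices to prove the lemma for the cell model.

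*Step 3: Induction.* Take as the $e$'s the vectors $\theta(t')$ and all the noise vectors used in the calibration, its weakenings and the auxiliary observations. The mark of an example consists of its cell, $s_i$, $\arctan y_i$ and its added noises $\xi_i$. Begin (B.1) with the vectors $w^r=\theta(t')$ and $H_r=0$. This makes the $\zeta_i$ available as $U$ variables.

We claim that every vector $z_j$ computed by (5.3) has the form
$$z_j=\gamma_j\delta\,\bar\theta+N+o_p(1). \tag{B.3}$$
Here $\bar\theta$ is the average on its block, and $N$ is a vector from (B.1) with $\|N\|^2\to\gamma_j\delta$. The vector $h$ that generates $N$ is supported on that block and agrees with the stored $h_i$ up to $o_p(1)$ in the norm of Step 1.

This claim proves the lemma. By (B.2), the vectors $N$ of different blocks are asymptotically orthogonal to each other and to all the $e$'s. The remaining $z_j$ are exact Gaussian observations or zero.

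Assume the claim before a sweep, and consider the block moving from position $j+1$ to $j$. By Step 1, convergent inner products and empirical averages may be replaced by their limits. By (5.1) and (B.3), $w_j$ is a linear combination of the $e$'s and of the latest $N$ of each block. The only such $N$ whose $h$ is supported on our block, if there is one, has coefficient $\sigma_j^{-1}V_{j,j+1}$. The subtraction in (5.2) is therefore exactly the one in the definition of $U^r$.

On the cell $t'$, write $\rho=\rho_j(t')$ and $c=c_j(t')$. Then (5.2) becomes
$$u=c\{U+\rho(s-\zeta)\}+\sqrt{1-c^2}\,\xi .$$
In the limiting law, $U$ and $\zeta$ have unit variances and covariance $\rho$, and are independent of the marks. Thus $U-\rho\zeta$ is independent of $\zeta$. Since $c\rho=\sqrt{p_j}$, the triple $(s,u,y)$ has the law of $(s,u_{p_j},y)$ and is independent of $\zeta$.

The derivatives of $f_j(u,y)$ with respect to $U$ and $\zeta$ are $cf_j'$ and $-\sqrt{p_j}\,f_j'$. By (B.1) and the definition of $x_i'$,
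$$\frac1n\sum_ih_ix_i'=N+\alpha\delta'\sum_{t'}\Big[c_j(t')E[f_j']\,w_j+\big\{E[f_js]-\sqrt{p_j}\,E[f_j']\big\}\theta(t')\Big]+o_p(1).$$
The multiple of $w_j$ is removed in (5.3). By (3.1) and Lemma 2, the expression in braces equals $\gamma_j/\alpha$. Finally, (B.2) gives $\|N\|^2\to\alpha\delta E[f_j^2]=\gamma_j\delta$. This proves (B.3) after the sweep. ∎

## APPENDIX C
## PROOF OF THEOREM 4

Consider the first source. Each column $a^b$ of $A$ satisfies $E\|a^b(t)-\theta^b(t)\|^2\to0$. We check the three lemmas that involve the examples.

*Lemma 5.* In the cell model, $x_i'$ gains the terms $(s_i^b-\zeta_i^b)\theta^b(t')$ for $b\ge2$, where $\zeta_i^b=g_i^T\theta^b(t')$. Include these $\theta^b(t')$ among the $e$'s and the $s_i^b$ among the marks. By the induction hypothesis, $w_j^T\theta^b(t')\to0$. Hence the added terms do not affect $u$, and $(s^b,\zeta^b)$ is independent of $u$ in the limit. Their contribution to (5.3) has coefficient proportional to $E[f_j]\,E[s^b-\zeta^b]=0$. Thus (B.3) and Theorem 1 remain valid.

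*Lemma 6.* Condition every mutual information on the paths $\theta^2,\dots,\theta^r$. These are independent of $\theta^1$ and of the Gaussian observations used in the proof. The conditioning can only reduce the errors in (6.2), so the proof is unchanged.

*Lemma 7.* Include $\theta^2,\dots,\theta^r$ in $\mathcal F$. Let $\tilde a^2(t),\dots,\tilde a^r(t)$ be the orthonormalization of these vectors alone, so that $\|\tilde a^b-a^b\|\to0$ in probability.

Project $\hat w$ onto their orthogonal complement at time $t_*$ and normalize it, choosing any unit vector there if the projection vanishes. This lowers its expected accuracy by at most $o(1)$. For example $i$, project and normalize again at time $t_i$, obtaining $\hat w'_i$. With probability tending to one, the second projection moves the vector by $O(\omega)$. Therefore (6.5) still applies when $\delta$ is small.

Let $D_b$ be the function (2.3) of source $b$. For $b\ge2$, choose a bounded Lipschitz $\varphi^b$ with $E[e^{\varphi^b(\xi)}]=1$ and $E[\varphi^b(s^b)]\ge D_b(1)-\tau$. Use the reference density
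$$\exp\Big\{\varphi_\iota(\hat w_i'^{\,T}x)+\sum_{b\ge2}\varphi^b(\tilde a^b(t_i)^Tx)\Big\}$$
relative to $N(0,I)$. It integrates to one because the directions are orthonormal.

Given $A$, an example has relative entropy $\sum_bD_b(1)$ with respect to $N(0,I)$. The terms with $b\ge2$ cancel up to $(r-1)\tau+o(1)$. Since $\hat w_i'^{\,T}a^b(t_i)\to0$ for $b\ge2$, the remaining term is bounded as before. Lemma 7 follows with $r\tau$ in place of $\tau$.

A calibration has $I(\theta^1;\mathcal C\mid\theta^2,\dots,\theta^r)\le I(\Theta;\mathcal C)=O(n)$. The proofs of Theorems 2 and 3 now apply under this conditioning. ∎

## REFERENCES

[1] S. Amari, "Natural gradient works efficiently in learning," *Neural Comput.*, vol. 10, 1998.

[2] S. Amari, "Superefficiency in blind source separation," *IEEE Trans. Signal Processing*, vol. 47, 1999.

[3] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborová, "Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula," in *Proc. NIPS*, 2016.

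[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Nat. Acad. Sci.*, vol. 116, 2019.

[5] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.

[6] R. D. Barve and P. M. Long, "On the complexity of learning from drifting distributions," *Inform. Comput.*, vol. 138, 1997.

[7] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[8] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[9] M. Biehl and H. Schwarze, "Learning drifting concepts with neural networks," *J. Phys. A*, vol. 26, 1993.

[10] J.-F. Cardoso and B. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, 1996.

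[11] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020, arXiv:2002.12903.

[12] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[13] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[14] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[16] A. R. Iyengar, P. H. Siegel, R. L. Urbanke, and J. K. Wolf, "Windowed decoding of spatially coupled codes," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

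[17] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Inform. Inference*, vol. 2, 2013.

[18] O. Kinouchi and N. Caticha, "Lower bounds on generalization errors for drifting rules," *J. Phys. A*, vol. 26, 1993.

[19] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[20] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[21] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705, 2017.

[22] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

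[23] M. Opper, "On-line versus off-line learning from random examples: General results," *Phys. Rev. Lett.*, vol. 77, 1996.

[24] P. Pascual Cobo, K. Hsieh, and R. Venkataramanan, "Bayes-optimal estimation in generalized linear models via spatial coupling," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[25] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," in *Proc. ISIT*, 2011.

[26] C. Van den Broeck and P. Reimann, "Unsupervised learning by examples: On-line versus off-line," *Phys. Rev. Lett.*, vol. 76, 1996.

[27] R. Vicente, O. Kinouchi, and N. Caticha, "Statistical mechanics of online learning of drifting concepts: A variational approach," *Machine Learning*, vol. 32, 1998.

[28] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.
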